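# A Sharp Threshold for the Parallel Complexity of Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel schedules for belief propagation are limited by $\tau_\epsilon$, the distance that information must travel before the messages are $\epsilon$-accurate. We ask whether this limit belongs to the inference problem or only to message passing, and show that the answer changes at a sharp threshold. Let $\rho$ be the spectral radius of the matrix of worst-case influences between messages, in a factor graph with $m$ edges and bounded alphabets, arities and dynamic ranges. If $\rho\le1$, every schedule may need $\Omega(m/\epsilon^2)$ work and $\Omega(1/\epsilon^2)$ parallel steps. Nevertheless, for any graph and any evidence, we reduce the computation of the fixed point to $\mathrm{polylog}(m/\epsilon)$ linear systems. The fixed point can therefore be found in polylogarithmic depth, and it can also be found with nearly linear work. For binary pairwise models one algorithm achieves both. In contrast, for every $\rho_0>1$, predicting the output of belief propagation on models with $\rho\le\rho_0$ is P-complete.

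**Keywords:** Parallel Algorithms, Graphical Models, Belief Propagation, Laplacian Solvers, P-Completeness

## 1. Introduction

Adding processors speeds up inference only until its sequential component dominates. Gonzalez, Low and Guestrin (2009) identified this component for belief propagation (BP) with the propagation distance $\tau_\epsilon$. On a chain with $n$ vertices they proved that the best message schedule for $p$ processors takes time $\Theta(n/p+\tau_\epsilon)$. Their Splash algorithm carries that schedule over to cyclic graphs, where the evidence for it is experimental.

Their analysis raises a more basic question. A user wants the beliefs that BP converges to, however they are obtained. Is $\tau_\epsilon$ a barrier for every algorithm that computes those beliefs? On chains and other graphs of low treewidth it is not, because exact inference parallelizes (Pennock, 1998). On a general graph the beliefs solve a large nonlinear system, and that approach does not apply.

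We show that the answer is governed by the spectral radius $\rho$ that appears in the convergence condition of Mooij and Kappen (2007). Our contributions are:

- The Anchored Continuation algorithm, which reduces the BP fixed point of any factor graph with $\rho\le1$ to polylogarithmically many linear systems. Its cost does not depend on $\tau_\epsilon$ or on the gap $1-\rho$.
- An implementation with polylogarithmic depth and one with nearly linear work.
- For binary pairwise models with arbitrary signs and fields, an implementation with running time $(m/p+1)\,\mathrm{polylog}(m/\epsilon)$ on $p$ processors.
- A proof that the threshold $\rho=1$ for polylogarithmic depth cannot be raised unless $\mathrm P=\mathrm{NC}$.

The algorithm matches two effects of equal size. A real message error of size $W$ shrinks by an extra factor $1-\Omega(W^2)$ as it passes through a factor. An imaginary error of size $\kappa W$ grows by a factor of at most $1+O(\kappa^2W^2)$. We tie each message to our current estimate with strength proportional to $W^2$. By the first effect, solving the tied system halves the error bound. By the second, its solution is analytic on a large enough domain to be followed by Taylor series.

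## 2. Computational Model

We measure work and depth on a shared memory machine with unit cost real arithmetic, including $\exp$ and $\log$. Work $w$ and depth $t$ give running time $O(w/p+t)$ on $p$ processors. We use three published linear solvers.

**(S1)** A nonsingular $N\times N$ system can be solved deterministically with polynomial work and depth $O(\log^2N)$ (Csanky, 1976).

**(S2)** Let $Q$ be a nonnegative matrix with at most $N$ rows and nonzero entries, spectral radius below one, and $\|(\mathrm{Id}-Q)^{-1}\|_\infty\le K$. A system in $\mathrm{Id}-Q$ can be solved to relative error $\xi$ with work $N\,\mathrm{polylog}(NK/\xi)$ (Ahmadinejad et al., 2019, Theorem 2, run with the solver of Cohen et al., 2018).

**(S3)** A positive definite, symmetric, diagonally dominant system with $N$ nonzero entries and condition number $K$ can be solved to relative error $\xi$ with work $N\,\mathrm{polylog}(NK/\xi)$ and depth $\mathrm{polylog}(NK/\xi)$ (Peng and Spielman, 2014, Theorem 1.2 and Appendix A).

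The last two are randomized. Since residuals can be checked, repetition makes all our calls succeed with high probability.

## 3. Graphical Models

### 3.1 Factor Graphs and Belief Propagation

We consider distributions
$$\mathbf P(X)\propto\prod_i e^{h_i(X_i)}\prod_J\psi_J(X_J).$$
Each variable takes at most $q$ values. Each factor $J$ involves between $2$ and $d$ variables and satisfies $1\le\psi_J\le D$, where $D>1$. The variable degrees and the evidence $h_i$ are unrestricted. Throughout, $q,d,D$ are fixed, and constants such as $c,C$ may depend on them.

Let $m$ be the number of pairs $(i,J)$ with $i\in J$. We assume $m\ge16$ and $\epsilon\le1/2$. We store the logarithms $x_{i\to I}$ of the variable-to-factor messages, modulo additive constants. The BP update is $x\mapsto F(x)$, where
$$F_{i\to I}(x)=h_i+\sum_{J\ni i,\,J\ne I}M_{J\to i}(x),\qquad M_{J\to i}(x)(\alpha)=\log\sum_{X_J:\,X_i=\alpha}\psi_J(X_J)\prod_{j\in J\setminus i}e^{x_{j\to J}(X_j)}.$$
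Starting from uniform factor-to-variable messages means starting from $x=h$, where $h_{i\to I}=h_i$.

We measure a real or complex message by $\|g\|=\max_{\alpha,\alpha'}|g(\alpha)-g(\alpha')|$. For real messages, this distance dominates the $L_1$ distance between the normalized messages. We write $|x|$ for the nonnegative vector $(\|x_a\|)_a$, and $\|x\|$ for its largest entry. Inequalities, products and scalar functions of such vectors are entrywise. We let $\tau_\epsilon$ be the number of synchronous rounds after which the messages are within $\epsilon$ of their limit.

Since $|F(x)-h|\le m\log D$, Brouwer's theorem gives a fixed point $x^*$.

### 3.2 The Influence Matrix

**Definition 3.1 (Influence)** *For distinct $i,j\in J$, let $\theta^J_{ij}$ be the supremum over real $x$ of the operator norm of $\partial M_{J\to i}/\partial x_{j\to J}$. The influence matrix $A$ has entries $A_{i\to I,\,j\to J}=\theta^J_{ij}$ when $i\in J$, $J\neq I$ and $j\ne i$, and zeros elsewhere. Its spectral radius is $\rho$.*

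Fix the other messages entering $J$, normalized to probability vectors. Then $M_{J\to i}=\log(Ke^{x_{j\to J}})$ for a matrix $K$ with entries in $[1,D]$. By Birkhoff (1957), this map has Lipschitz constant exactly $\tanh(\Delta/4)$, where
$$\Delta=\max_{\alpha,\alpha',\beta,\beta'}\log\frac{K(\alpha,\beta)K(\alpha',\beta')}{K(\alpha,\beta')K(\alpha',\beta)}.$$
Transposing $K$ preserves $\Delta$. Hence $\theta^J_{ij}=\theta^J_{ji}\le\bar\theta:=(D-1)/(D+1)<1$.

For an Ising coupling $J_e$ the influence is $\tanh|J_e|$. For pairwise models, $\rho<1$ is exactly the evidence-independent convergence condition of Mooij and Kappen (2007). For larger factors their coefficients are upper bounds on $\theta^J_{ij}$. Thus the region $\rho\le1$ contains their region together with its boundary.

**Theorem 3.2 (Fast Inference up to the Threshold)** *If $\rho\le1$, then BP has a unique fixed point $x^*$. A vector $z$ with $\|z-x^*\|\le\epsilon$ can be computed:*

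*(a) deterministically, with depth $\mathrm{polylog}(m/\epsilon)$ and work $\mathrm{poly}(m,\log(1/\epsilon))$;*

*(b) with high probability, with work $m\,\mathrm{polylog}(m/\epsilon)$;*

*(c) when $q=d=2$, with high probability, with work $m\,\mathrm{polylog}(m/\epsilon)$ and depth $\mathrm{polylog}(m/\epsilon)$ simultaneously.*

**Theorem 3.3 (Sequential Inference above the Threshold)** *For every $\rho_0>1$ there are a constant $\epsilon_0>0$ and a family of attractive binary pairwise models with the following properties. The models have degree at most $9$, $D=16$ and $\rho\le\rho_0$. From uniform messages, BP reaches the same limit under every schedule that updates each message infinitely often, and $\tau_\epsilon=O(m+\log(1/\epsilon))$. It is P-complete to decide whether a given limiting belief is above $\frac12+\epsilon_0$ or below $\frac12-\epsilon_0$.*

We prove Theorem 3.2 in Secs. 4–6 and Theorem 3.3 in Sec. 7.

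### 3.3 Limits of Earlier Approaches

Residual, Splash and relaxed schedules (Elidan et al., 2006; Gonzalez et al., 2009; Aksenov et al., 2020) change the order of the updates. No order achieves the bounds of Theorem 3.2. To see this, take disjoint copies of the Ising model on $K_4$ with $\tanh J_e=\frac12$ and a small field $h>0$, so that $\rho=1$. The fixed point has size $\Theta(h^{1/3})$, while one update raises the largest message in its copy by $O(h)$. For $\epsilon=ch^{1/3}$, every schedule therefore needs $\Omega(\epsilon^{-2})$ parallel steps and $\Omega(m\epsilon^{-2})$ updates.

Other methods depart from the BP update. Shin (2014) finds approximate fixed points of sparse binary models in time polynomial in $1/\epsilon$, without any condition on $\rho$. Koehler (2019) uses convex programming to obtain time $\mathrm{poly}(m,\log(1/\epsilon))$ for attractive Ising models whose fields share one sign. Knoll et al. (2016) enumerate the fixed points of small models by polynomial homotopy. A recent algorithm of OpenAI, explained by Fearnley (2026), solves general max-norm contractions in polynomial time. These results give neither polylogarithmic depth nor nearly linear work at high accuracy. To our knowledge both were open under the Mooij–Kappen condition, even for Ising models.

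## 4. Message Errors at the Threshold

We first describe how $F$ acts on real and on imaginary errors. We then bound how far errors can accumulate across the graph.

### 4.1 Real Errors

The following lemma is a form of the message error contraction of Ihler et al. (2005). We include a proof because we need the exact coefficients $\theta^J_{ij}$.

**Lemma 4.1 (Saturation)** *There is a constant $\gamma\in(0,1]$ such that, with $\varphi(t)=t/\sqrt{1+\gamma t^2}$, all real $x,x'$ satisfy*
$$|F(x)-F(x')|\le A\,\varphi(|x-x'|).$$

**Proof** It suffices to change one input of $M_{J\to i}$ by a function $u$ with values in $[0,t]$. Then $M_{J\to i}(\alpha)-M_{J\to i}(\alpha')$ changes by $\log(\mathbf E_\pi e^u/\mathbf E_{\pi'}e^u)$, for distributions $\pi,\pi'$ with $\|\log(\pi/\pi')\|\le\Delta$.

The ratio is linear-fractional in $e^u$, so it is largest when $u=t\mathbf 1_S$ for some set $S$. If $S$ has odds $s$ under $\pi'$, it has odds at most $se^\Delta$ under $\pi$. The change is therefore at most
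$$\max_{s>0}\log\frac{(1+se^{\Delta+t})(1+s)}{(1+se^\Delta)(1+se^t)}=4\,\mathrm{artanh}\left(\tanh\tfrac\Delta4\tanh\tfrac t4\right),$$
with the maximum at $s=e^{-(\Delta+t)/2}$. By convexity of $\mathrm{artanh}$ on $[0,1)$, this is at most $\theta^J_{ij}\varphi_0(t)$, where $\varphi_0(t)=(4/\bar\theta)\,\mathrm{artanh}(\bar\theta\tanh(t/4))$.

The function $\varphi_0$ is bounded, is less than $t$ for $t>0$, and equals $t-(1-\bar\theta^2)t^3/48+O(t^5)$. Hence $\varphi_0(t)^{-2}-t^{-2}$ is positive and continuous, with positive limits at $0$ and $\infty$. Any $\gamma\in(0,1]$ below its infimum works. ■

### 4.2 Imaginary Errors

Fix a factor $J$, a variable $i\in J$ and two of its states $\alpha,\alpha'$. Write $\mu_j=e^{x_{j\to J}}$, let $Z_\alpha(\mu)$ be the sum defining $M_{J\to i}(\alpha)$, and put $\Phi=\log(Z_\alpha/Z_{\alpha'})$. Under the law proportional to $\psi_J\prod_j\mu_j$,
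$$\frac{\partial\Phi}{\partial x_{j\to J}(\beta)}=\Pr(X_j=\beta\mid X_i=\alpha)-\Pr(X_j=\beta\mid X_i=\alpha')=\frac{P_{ij}^{\alpha\alpha'\beta}(\mu)}{Z_\alpha Z_{\alpha'}}.\tag{4.1}$$
The numerator is a polynomial that is homogeneous of degree two in each $\mu_l$, $l\ne i$. Such polynomials form a space of bounded dimension, on which the supremum $\|P\|$ over probability vectors is a norm. Since $1\le Z_\alpha\le D$ on probability vectors,
$$\theta^J_{ij}=\Theta\Big(\max_{\alpha,\alpha',\beta}\|P_{ij}^{\alpha\alpha'\beta}\|\Big).\tag{4.2}$$

**Lemma 4.2 (Complex Messages)** *The map $F$ extends holomorphically to the tube $\|\mathrm{Im}\,x\|<1/(2d)$. There it is $O(m)$-Lipschitz, $\|F(x)-h\|=O(m)$, and for a constant $C_0$,*
$$|\mathrm{Im}\,F(x)|\le A\left(|\mathrm{Im}\,x|+C_0|\mathrm{Im}\,x|^3\right).$$

**Proof** First let $\|\mathrm{Im}\,x\|<1/d$. Choose the additive constants so that $\sum_\beta|\mu_j(\beta)|=1$ and the imaginary part of $x_{j\to J}$ has minimum zero. Every term of $Z_\alpha$ then has argument in $[0,1)$, so $\mathrm{Re}\,Z_\alpha\ge\frac12$ and $|Z_\alpha|\le D$. Thus $\Phi$ is holomorphic and bounded.

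By Eq. (4.2) and equivalence of norms, the derivative in Eq. (4.1) is $O(\theta^J_{ij})$ on this whole tube. By Cauchy's estimates, on the tube of half the width, every third derivative of $\Phi$ that involves $x_{j\to J}$ is also $O(\theta^J_{ij})$.

Now expand $\Phi$ about $\mathrm{Re}\,x$, and write $y_j=\mathrm{Im}\,x_{j\to J}$. The terms of order zero and two are real. The term of order one has modulus at most $\sum_j\theta^J_{ij}\|y_j\|$. Each monomial in the third order remainder is $O(\theta^J_{ij}\|y_j\|^3)$, where $j$ is whichever of its three variables has the largest $\|y_j\|$. Summing over $J$ proves the lemma. ■

### 4.3 Accumulation of Errors

A nonnegative matrix with spectral radius at most one can have exponentially large powers. This does not happen for $A$, because two walks that separate and meet again can be joined into a cycle of comparable weight. The next lemma controls the weight at the joins.

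**Lemma 4.3 (Transitivity)** *There is a constant $c_0\in(0,1]$ such that $\theta^J_{kl}\ge c_0\,\theta^J_{ik}\theta^J_{il}$ for all distinct $i,k,l\in J$.*

**Proof** Write $\theta=\theta^J_{kl}$. Fix the $\mu_j$ for $j\ne i$, and states $\beta,\beta'$ of $k,l$. Put $f(\alpha)=\Pr(X_k=\beta\mid X_i=\alpha)$ and $g(\alpha)=\Pr(X_l=\beta'\mid X_i=\alpha)$.

By Eq. (4.1) for the pair $k,l$, the indicators of $X_k=\beta$ and $X_l=\beta'$ have covariance of modulus at most $\theta$ for every $\mu_i$. By continuity this includes vectors $\mu_i$ with zero entries. Choose $\mu_i$ to make $X_i$ uniform on $\{\alpha,\alpha'\}$. The covariance is then the average of two conditional covariances plus $\frac14(f(\alpha)-f(\alpha'))(g(\alpha)-g(\alpha'))$. Hence
$$|f(\alpha)-f(\alpha')|\,|g(\alpha)-g(\alpha')|\le8\theta\quad\text{for all }\alpha,\alpha'.$$

Suppose $\|f\|>0$, and let $\alpha_1,\alpha_2$ attain it. Their $g$-values differ by at most $8\theta/\|f\|$. Every state differs from one of them by at least $\|f\|/2$ in $f$, and so by at most $16\theta/\|f\|$ in $g$. Thus $\|f\|\|g\|\le40\theta$.

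By Eq. (4.1), any two of the polynomials $P_{ik}$ and $P_{il}$ satisfy $\|P_{ik}P_{il}\|\le40D^4\theta$. A product of nonzero polynomials is nonzero, so compactness gives $\|P_{ik}P_{il}\|\ge c\|P_{ik}\|\|P_{il}\|$. Eq. (4.2) completes the proof. ■

**Lemma 4.4 (Bounded Powers)** *If $\rho\le1$, then $\|A^k\|_\infty\le Y:=m^{C\log\log m}$ for all $k\ge0$.*

**Proof** Consider non-backtracking walks $(e_0,\dots,e_k)$ on the $2m$ directed edges of the factor graph. Give a turn at a variable weight $1$, and a turn from $j$ to $i$ at a factor $J$ weight $\theta^J_{ij}$. The weight $w$ of a walk is the product over its $k$ turns. It is unchanged by reversal and is at most $\bar\theta^{\lfloor k/2\rfloor}$.

For real $\ell\ge1$, let $B_\ell$ be the matrix of $\ell$-th powers of the turn weights. The factor graph is bipartite, and $A^{\mathsf T}$ is one of the two diagonal blocks of $B_1^2$. These blocks have the same spectral radius, and $B_\ell\le B_1$ entrywise. So $B_\ell$ has spectral radius at most one, and $\mathrm{tr}\,B_\ell^k\le2m$ for all $k$. Define
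$$Y_\ell=\sup_k\mathbf 1^{\mathsf T}B_\ell^k\mathbf 1,\qquad S_\ell=\sum_{k\ge0}\mathbf 1^{\mathsf T}B_{2\ell}^k\mathbf 1,$$
allowing infinite values for now. Since $w^{2\ell}\le w^{3\ell/2}\,\bar\theta^{\lfloor k/2\rfloor/2}$, we have $S_\ell\le CY_{3\ell/2}$.

The squared Frobenius norm of $B_\ell^k$ is the sum of $(ww')^\ell$ over pairs of walks with $k$ turns and the same first and last edges. Pairs of equal walks contribute at most $S_\ell$. For an unequal pair, let $s$ and $t$ be the first and last positions where they differ. The pair splits into a common prefix, a common suffix, and the closed non-backtracking walk $(e_s,\dots,e_t,\bar e'_t,\dots,\bar e'_s)$, where a bar denotes reversal. Applying Lemma 4.3 at the two junctions (it is trivial at a variable) gives
$$ww'\le c_0^{-2}\,w(\text{prefix})^2\,w(\text{closed walk})\,w(\text{suffix})^2.$$
The three pieces determine the pair, and the prefix and suffix determine the length of the closed walk. Therefore $\|B_\ell^k\|_F^2\le S_\ell+2m\,c_0^{-2\ell}S_\ell^2$. Using $\mathbf 1^{\mathsf T}B_\ell^k\mathbf 1\le2m\|B_\ell^k\|_F$ and $S_\ell\ge1$, we obtain
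$$Y_\ell\le Cm^{3/2}c_0^{-\ell}\,Y_{3\ell/2}.$$

There are at most $(2m)^{k+1}$ walks with $k$ turns, so $Y_\ell\le(2m)^2$ once $\bar\theta^\ell\le(2m)^{-2}$. Starting at $\ell=1$, we reach this range in $O(\log\log m)$ steps, and the values of $\ell$ used sum to $O(\log m)$. Hence $\|A^k\|_\infty\le Y_1\le m^{O(\log\log m)}$. ■

**Corollary 4.5 (Convergence)** *If $\rho\le1$, then $x^*$ is unique. BP converges to it from any start, under any schedule that updates every message infinitely often.*

**Proof** Let $e$ be the entrywise upper limit of $|x-x^*|$ along the run. It is finite, and $e\le A\varphi(e)$. For $0<\delta\le\frac12$ we have $\varphi(t)\le(1-\delta)t+C\delta^{3/2}$, because $\varphi(t)>(1-\delta)t$ forces $t=O(\sqrt\delta)$. Lemma 4.4 then gives $e\le CY\delta^{1/2}$. Letting $\delta\to0$ shows $e=0$. ■

## 5. The Anchored Continuation Algorithm

In this section and the next we assume $\rho\le1$ and write $L=\log(mY/\epsilon)$, which is $\mathrm{polylog}(m/\epsilon)$. The algorithm has two components. Anchoring turns an estimate of $x^*$ into a regularized problem with a more accurate solution. Continuation solves that problem, starting from the solution of the previous one.

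### 5.1 Anchored Updates

Set $\delta=\gamma(\epsilon/(48mY))^2$ and $r_{\min}=16m\delta^{3/2}/\sqrt\gamma$. With one linear solve we find a vector $v$ such that
$$\tfrac12\mathbf 1\le(\mathrm{Id}-(1-\delta)A)\,v\le\tfrac32\mathbf 1.\tag{5.1}$$
By Lemma 4.4, $\frac12\le v\le3Y/(2\delta)$.

This is the only step that needs the values $\theta^J_{ij}$, and $O(L)$ bits of each suffice. They are explicit for pairwise factors. In general they are semialgebraic functions of a table of bounded size, so bisection finds these bits in $O(L)$ operations.

For a scale $r\ge r_{\min}$, define the error bounds and anchor strengths
$$W=rv,\qquad\lambda=\min\{1,\gamma W^2/4\}.$$
We only use scales $r=O(m)$, so the entries of $W$ and $\lambda$ lie between $e^{-O(L)}$ and $e^{O(L)}$. For a real message vector $y$, called the anchor, the anchored update is
$$T(z)=F\big((1-\lambda)z+\lambda y\big).$$
Mixing a nonexpansive map with a fixed vector is a classical device (Halpern, 1967). Here each message has its own strength, quadratic in its own error bound.

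**Lemma 5.1 (Anchoring Halves the Error)** *We have*
$$A\big((1-\lambda/4)W\big)\le W-\tfrac r4\mathbf 1.\tag{5.2}$$
*The map $T$ has a unique real fixed point $z_{r,y}$. If $|y-x^*|\le2W$, then $|z_{r,y}-x^*|\le W-\frac r4\mathbf 1$.*

**Proof** An entry of $(\delta-\lambda/4)W$ is positive only where $W<4\sqrt{\delta/\gamma}$. Hence $(1-\lambda/4)W\le(1-\delta)W+4\delta^{3/2}/\sqrt\gamma$. The rows of $A$ sum to at most $m$, so by Eq. (5.1) the left side of Eq. (5.2) is at most $W-r/2+r_{\min}/4$. This proves Eq. (5.2).

Since $|T(z)-T(z')|\le A((1-\lambda)|z-z'|)$, Eq. (5.2) makes $T$ a contraction in the max-norm weighted by $W$.

Finally, suppose $|z-x^*|\le W$. The argument of $F$ in $T(z)$ is then within $(1+\lambda)W$ of $x^*$. Because $\gamma W^2\ge4\lambda$,
$$\varphi((1+\lambda)W)\le\frac{W}{\sqrt{(1+\lambda)^{-2}+4\lambda}}\le\frac W{\sqrt{1+2\lambda}}\le(1-\lambda/4)W.$$
Lemma 4.1 and Eq. (5.2) give $|T(z)-x^*|\le W-r/4$. So $T$ preserves the closed set $|z-x^*|\le W$, and its fixed point obeys the stated bound. ■

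### 5.2 The Continue Operation

The contraction rate of $T$ can be extremely close to one, so iterating $T$ is too slow. Instead we embed its fixed point in a holomorphic family and sum a Taylor series. The same general idea underlies holomorphic embedding for power flow (Trias, 2012) and interpolation for partition functions (Barvinok, 2016). We need a radius of convergence that does not shrink with $m$ or $r$.

Fix a constant $\kappa\in(0,1]$ with $2\kappa/\sqrt\gamma<1/(2d)$ and $4C_0\kappa^2/\gamma\le\frac12$. Put $\eta=\kappa/768$ and $\xi=\eta r_{\min}/(m+1)$. Define the slack vector
$$\sigma=A(\lambda W)+r\mathbf 1.$$
Eq. (5.2) says that $A((1-\lambda/2)W)\le W-\sigma/4$. In particular $\sigma\le4W$.

**Lemma 5.2 (Continuation)** *Suppose a real vector $z$ satisfies $|T(z)-z|\le\kappa\sigma/32$. Then $z_{r,y}$ can be computed to within $\xi$ by solving $O(L)$ systems in the single matrix $\mathrm{Id}-\nabla T(z)$, each to accuracy $e^{-O(L^3)}$. The remaining work is $mL^{O(1)}$ and the remaining depth is $L^{O(1)}$.*

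**Proof** Let $e=T(z)-z$. For complex $s$ with $|s|<4$, define
$$G_s(\zeta)=T(\zeta)-(1-s)e\quad\text{on}\quad\Omega=\{\zeta:\ |\mathrm{Im}\,\zeta|<\kappa W,\ \|\mathrm{Re}\,\zeta-z\|<R\},$$
where $R$ is chosen below. Then $G_0$ fixes $z$, and $G_1=T$.

*The domain is invariant.* For $\zeta\in\Omega$, put $x=(1-\lambda)\zeta+\lambda y$. Then $|\mathrm{Im}\,x|\le(1-\lambda)\kappa W$. This bound is zero where $\lambda=1$, and elsewhere $W^2=4\lambda/\gamma$. By the choice of $\kappa$, the point $x$ lies in the tube of Lemma 4.2, and
$$|\mathrm{Im}\,x|+C_0|\mathrm{Im}\,x|^3\le(1-\lambda)(1+\lambda/2)\kappa W\le(1-\lambda/2)\kappa W.$$
Therefore
$$|\mathrm{Im}\,G_s(\zeta)|\le\kappa(W-\sigma/4)+4|e|\le\kappa W-\kappa\sigma/8.$$
Also $G_s(\zeta)-z=T(\zeta)-T(z)+se$ has norm at most $O(m)+4\|e\|$. Take $R=e^{O(L)}$ to be twice this bound. Then $G_s$ maps $\Omega$ into a compact subset of $\Omega$.

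*The fixed point is holomorphic.* The theorem of Earle and Hamilton (1970) states that a holomorphic map of a bounded domain into a compact subset of itself has a unique fixed point, to which all its orbits converge. Call this point $z(s)$. The iterates $G_s^k(z)$ are holomorphic in $s$ and uniformly bounded, so $z(s)$ is holomorphic on $|s|<4$ by Vitali's theorem. We have $z(0)=z$ and $z(1)=z_{r,y}$.

Write $z(s)=\sum_kz_ks^k$. Cauchy's estimates give $\|z_k\|\le e^{O(L)}4^{-k}$ for $k\ge1$. So the first $K=O(L)$ terms give $z(1)$ to within $\xi/2$.

*The coefficients solve linear systems.* Comparing coefficients of $s^k$ in $z(s)=G_s(z(s))$ gives, for $k\ge1$,
$$(\mathrm{Id}-\nabla T(z))\,z_k=[s^k]\,T\Big(\sum_{l<k}z_ls^l\Big)+\mathbf 1_{k=1}\,e.\tag{5.3}$$
Evaluating the right side takes a bounded number of exponentials, products and logarithms of truncated power series at each factor. At each variable we add all incoming terms once, and subtract one term for each outgoing message. This costs work $mK^{O(1)}$ and depth $K^{O(1)}\log m$.

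*Approximate solves suffice.* By Lemma 4.4, $\|(\mathrm{Id}-\nabla T(z))^{-1}\|\le Y/\min_a\lambda_a$. Choose $N=e^{O(L)}$, with $N\ge4$, larger than this norm, the diameter of $\Omega$, and the Lipschitz constant of $T$ on $\Omega$. Enlarge it so that $\Omega$ contains the ball of radius $1/N$ about $z$.

Suppose the computed $z_1,\dots,z_{k-1}$ have errors at most $\varepsilon'\le1$. On the circle $|s|=N^{-3}$, the exact and computed partial sums both lie in $\Omega$. By Cauchy's estimate the right side of Eq. (5.3) has error at most $N^{3k}\varepsilon'$. So $z_k$ has error at most $N^{3k+1}\varepsilon'$ plus the error of the solver. Over $K$ steps the total amplification is $N^{O(K^2)}=e^{O(L^3)}$. ■

We call this procedure `Continue`$(r,y,z)$.

### 5.3 The Complete Algorithm

**Algorithm 1: Anchored Continuation**

```
Input: a factor graph with ρ ≤ 1, and an accuracy ε
Compute v satisfying Eq. (5.1)
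r ← m log D + 4/√γ ;  y ← h ;  z ← F(h)
while r ≥ 2 r_min do
    y ← (1 − 2η) y + 2η z      // move the anchor
    r ← (1 − η) r              // tighten the error bounds
    z ← Continue(r, y, z)      // solve the new anchored system
return z
```

**Theorem 5.3 (Reduction to Linear Systems)** *Alg. 1 returns $z$ with $\|z-x^*\|\le\epsilon$. It solves $O(L^2)$ linear systems, and otherwise uses work $mL^{O(1)}$ and depth $L^{O(1)}$. Every Jacobian of $F$ that it uses is evaluated at a point $x$ with $|x-x^*|\le2W$.*

**Proof** We show that at the start of each iteration,
$$|y-x^*|\le2W\qquad\text{and}\qquad\|z-z_{r,y}\|\le\xi.$$
Initially $2W\ge m\log D$ and $\lambda=\mathbf 1$, so $T$ is the constant $F(h)$ and both conditions hold. By Lemma 5.1 and $\xi\le r/4$, they imply $|z-x^*|\le W$.

Mark the updated quantities with $+$. The new anchor satisfies
$$|y^+-x^*|\le(1-2\eta)2W+2\eta W=2W^+.$$
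Since also $|z-x^*|\le2W^+$, the last claim of the theorem follows.

The arguments of $F$ in $T^+(z)$ and $T(z)$ differ by $((1-2\eta)\lambda^+-\lambda)(y-z)$. We have $(1-\eta)^2\lambda\le\lambda^+\le\lambda$ and $|y-z|\le3W$. So this difference is bounded by $12\eta\lambda W\le24\eta\lambda^+W^+$. Moreover $\|T(z)-z\|\le(m+1)\xi\le\eta r^+$. Hence
$$|T^+(z)-z|\le24\eta A(\lambda^+W^+)+\eta r^+\mathbf 1\le\kappa\sigma^+/32.$$
Lemma 5.2 applies and restores the invariant.

As $\eta$ is constant, there are $O(L)$ iterations. At the end, $W\le2r_{\min}\cdot3Y/(2\delta)=\epsilon$. ■

## 6. Solving the Linear Systems

### 6.1 Polylogarithmic Depth

Theorem 5.3 and (S1) prove Theorem 3.2(a).

### 6.2 Nearly Linear Work

The Jacobian has signed matrix blocks, so (S2) does not apply directly. We make it nonnegative by passing to differences between states.

**Proof of Theorem 3.2(b)** To solve $\zeta=\nabla T\,\zeta+b$, introduce the unknowns $u_{a,\alpha,\alpha'}=\zeta_a(\alpha)-\zeta_a(\alpha')$ for all ordered pairs of states. By Eq. (4.1), an input message $a'$ contributes a term $(1-\lambda_{a'})\sum_\beta\pi(\beta)\zeta_{a'}(\beta)$ to this difference. Here $\pi$ is a signed measure of total mass zero. Its positive and negative parts $\pi^\pm$ have a common mass $t\le A_{aa'}$. If $t>0$, then
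$$\sum_\beta\pi(\beta)\zeta_{a'}(\beta)=\sum_{\beta,\beta'}\frac{\pi^+(\beta)\pi^-(\beta')}{t}\,u_{a',\beta,\beta'}.$$
These coefficients are nonnegative and sum to $t$. Thus $u=Qu+\hat b$, where $\hat b$ lists the differences of $b$, $Q\ge0$, and $\|Q^k\|_\infty\le(1-\min\lambda)^kY$. This system has a unique solution, which determines $\zeta$.

A variable of high degree makes $Q$ dense through the sums over $J\ne I$. Order the factors at each variable, and add unknowns for the prefix and suffix sums of their contributions. Each sum over $J\neq I$ is one prefix plus one suffix. The enlarged matrix $Q'$ is nonnegative and has $O(m)$ rows and nonzero entries.

Eliminating the new unknowns from $u'=Q'u'+\mathbf 1$ leaves a system in $\mathrm{Id}-Q$ with a positive right side whose entries are $O(m)$. So there is a positive solution $u'$ of size $e^{O(L)}$. It follows that $Q'$ has spectral radius below one and $\|(\mathrm{Id}-Q')^{-1}\|_\infty=e^{O(L)}$. Now (S2) applies. The same prefix and suffix sums handle Eq. (5.1). ■

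### 6.3 Work-Efficient Parallel Inference for Ising Models

Let $q=d=2$. After moving linear terms into the evidence, the factors are proportional to $e^{J_eX_iX_j}$ with $X_i=\pm1$. We represent a message by half its log odds. With $\vartheta_e=\tanh J_e$, the update is
$$x_{i\to j}\leftarrow h_i+\sum_{k\sim i,\,k\ne j}f_{\vartheta_{ki}}(x_{k\to i}),\qquad f_\vartheta(x)=\mathrm{artanh}(\vartheta\tanh x).$$
Repeated factors are treated as parallel edges. We write $\bar a$ for the reverse of a directed edge $a$. Given numbers $c_a$, let $B[c]$ be the matrix with $(B[c]\zeta)_{i\to j}=\sum_{k\sim i,\,k\ne j}c_{k\to i}\zeta_{k\to i}$. Thus $A=B[|\vartheta|]$.

We first treat coefficients that are equal in the two directions. The passage to a vertex matrix is the weighted Ihara–Bass construction (Watanabe and Fukumizu, 2009), and the scaling step is due to Ahmadinejad et al. (2019).

**Lemma 6.1 (Symmetric Coefficients)** *Suppose $s_a=s_{\bar a}$ and $|s_a|\le(1-e^{-O(L)})|\vartheta_a|$. Then $\zeta=B[s]\zeta+b$ can be solved to relative accuracy $e^{-L^{O(1)}}$ with work $mL^{O(1)}$ and depth $L^{O(1)}$.*

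**Proof** Put $Z_i=\sum_ks_{ki}\zeta_{k\to i}$. The two equations on an edge give
$$\zeta_{i\to j}=\frac{Z_i+b_{i\to j}-s_{ij}(Z_j+b_{j\to i})}{1-s_{ij}^2}.$$
Substituting into the definition of $Z$ yields $HZ=b'$, where $b'$ is computed locally from $b$ and
$$H_{ii}=1+\sum_j\frac{s_{ij}^2}{1-s_{ij}^2},\qquad H_{ij}=-\frac{s_{ij}}{1-s_{ij}^2}.$$
If $b_{i\to j}=g_i$ for a vertex vector $g$, the equation reads $H(Z+g)=g$.

Let $H_+$ be the matrix built from $|s|$. The last observation and Lemma 4.4 show that $H_+^{-1}$ exists, is nonnegative, and has norm $e^{O(L)}$. A symmetric matrix with nonpositive off-diagonal entries and a nonnegative inverse is positive definite. Both properties persist when a positive multiple of $\mathrm{Id}$ is added.

It suffices to find $u>0$ with $\frac12\le H_+u\le\frac32$. Then $\mathrm{diag}(u)H\,\mathrm{diag}(u)$ is strictly diagonally dominant with condition number $e^{O(L)}$, and (S3) applies.

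We find such a vector for $H_++t\,\mathrm{Id}$ as $t$ is repeatedly halved. For $t=Cm$ a constant vector works. Given the vector for $t$, (S3) solves systems in $H_++t\,\mathrm{Id}$. This matrix preconditions $H_++(t/2)\mathrm{Id}$ within a factor of two. So Richardson iteration solves $(H_++(t/2)\mathrm{Id})u=\mathbf 1$ to the required accuracy in $O(L)$ steps. After $O(L)$ halvings, $t$ is below the least eigenvalue of $H_+$, and one more such step reaches $t=0$. ■

The anchored Jacobian does not have symmetric coefficients. We show that, after a change of weights, damping in one direction of an edge also provides slack in the other direction.

**Proof of Theorem 3.2(c)** Lemma 6.1 gives $v$. It remains to solve systems in $\mathrm{Id}-\nabla T$. Let $x$ be the point where $F$ is differentiated, and put $t_a=\tanh x_a^*$. We have $\nabla T=B[c]$, where $c_a=\vartheta_a(1-k_a)$ and
$$1-k_a=(1-\lambda_a)\frac{1-\tanh^2x_a}{1-\vartheta_a^2\tanh^2x_a}.$$
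Thus $\lambda_a\le k_a\le1$ and $k_a=\Theta(\lambda_a+\tanh^2x_a)$. By Theorem 5.3, $|\tanh x_a-t_a|\le\min\{2,W_a\}=O(\sqrt{\lambda_a})$. Hence
$$k_a=\Theta(\lambda_a+t_a^2).\tag{6.1}$$

We now construct two vertex potentials, which are used only in the analysis. Let $a=(i\to j)$.

First, the BP magnetization $\mu_i=(t_a+\vartheta_at_{\bar a})/(1+\vartheta_at_at_{\bar a})$ does not depend on $j$. Therefore
$$\mu_i^2-\mu_j^2=\frac{(1-\vartheta_a^2)(t_a^2-t_{\bar a}^2)}{(1+\vartheta_at_at_{\bar a})^2}\le Ct_a^2-ct_{\bar a}^2.$$

Second, let $U=r(\mathrm{Id}-(1-\delta)A)^{-1}\mathbf 1$, so that $U/2\le W\le3U/2$. With $\theta'=(1-\delta)|\vartheta_a|$, the quantity $V_i=U_a+\theta'U_{\bar a}$ does not depend on $j$. If $\lambda_a<1$, then $U_a=O(1)$ and $V_j\le U_{\bar a}+O(1)$. So
$$\log\frac{1+V_i^2}{1+V_j^2}\le\frac{V_i^2-V_j^2}{1+V_j^2}=\frac{(1-\theta'^2)(U_a^2-U_{\bar a}^2)}{1+V_j^2}\le C\lambda_a-c\lambda_{\bar a}.$$

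Put $Q_i=\mu_i^2+\log(1+V_i^2)$. By Eq. (6.1), there are constants $C_1,c_1>0$ such that $Q_i-Q_j\le C_1k_a-c_1k_{\bar a}$ whenever $\lambda_a<1$. Set $\nu=3/(4C_1)$ and $c_2=\nu c_1$. Then
$$(1-k_a)\,e^{\nu(Q_i-Q_j)}\,(1+c_2k_{\bar a})\le(1-k_a)e^{3k_a/4}\le1-k_a/4\le1-\lambda_a/4.\tag{6.2}$$
This also holds when $\lambda_a=1$, since then $k_a=1$.

Split $c=s+s'$, where $s_a=\vartheta_a(1-k_a)(1-k_{\bar a})$ is symmetric and $s'_a=c_ak_{\bar a}$. Then
$$|s_a|+(1+c_2)|s'_a|=|c_a|(1+c_2k_{\bar a}).$$
Define the weights $w_{i\to j}=W_{i\to j}e^{\nu Q_i}$. Eqs. (6.2) and (5.2) give $B[|s|]w+(1+c_2)B[|s'|]w\le w$. Since $(\mathrm{Id}-B[|s|])^{-1}$ is nonnegative, it follows that
$$(\mathrm{Id}-B[|s|])^{-1}B[|s'|]\,w\le w/(1+c_2).$$

Hence the iteration $\zeta\leftarrow(\mathrm{Id}-B[s])^{-1}(B[s']\zeta+b)$ contracts by a constant factor in the max-norm weighted by $w$. Its fixed point solves $\zeta=\nabla T\,\zeta+b$. The entries of $w$ lie between $e^{-O(L)}$ and $e^{O(L)}$, so $L^{O(1)}$ iterations suffice. Each is one call to Lemma 6.1. ■

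## 7. Sequential Structure above the Threshold

Above the threshold a small cluster of variables can store a bit, and a weak edge can flip it. We use this to simulate circuits. In this section constants may depend on $\rho_0$.

### 7.1 Threshold Networks

A threshold network is an undirected graph with a threshold $k_g\in\{0,1,2\}$ at each vertex $g$. A vertex becomes permanently active once at least $k_g$ of its neighbors are active. Let $S$ be the final active set. The next lemma is a standard construction from bootstrap percolation (see Goles et al., 2013).

**Lemma 7.1 (Threshold Networks)** *Deciding membership in $S$ is P-hard for networks of maximum degree $6$.*

**Proof** We reduce from the value problem for monotone circuits with fan-in and fan-out at most two, which is P-complete (Greenlaw et al., 1995). Give true inputs threshold $0$, false inputs and OR gates threshold $1$, and two-input AND gates threshold $2$.

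Replace each wire from $g$ to $g'$ by three vertices. Two have threshold $1$ and are adjacent to $g$. The third has threshold $2$ and is adjacent to those two and to $g'$. None of the three can be the first to activate while $g$ is inactive, and all three activate once $g$ does. So a gate becomes active exactly when its value is true. ■

### 7.2 Simulation by Belief Propagation

**Proof of Theorem 3.3** *Construction.* Fix a rational $\theta\in(\frac12,\frac35]$ with $2\theta<\rho_0$, and let $\omega>0$ be a sufficiently small rational constant. Replace each network vertex by a copy of $K_4$ with $\tanh J_e=\theta$ and a common field $h_g$. Replace each network edge by a matching between corresponding vertices of the two copies, with $\tanh J_e=\omega$. The degree is at most $9$.

Testing $A$ on the vector equal to $1$ on clique edges and $2$ on matching edges gives $\rho\le2\theta+12\omega\le\rho_0$.

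We write the edge factors as $e^{J_e(1+X_i)(1+X_j)}\in[1,16]$ and compensate in the unary factors. In Ising coordinates, the uniform initial factor-to-variable messages are then $-J_e$, which is below every updated value. The update is monotone. So the messages increase to the least fixed point under every schedule that updates each of them infinitely often. We analyze the synchronous schedule.

By symmetry, the clique $g$ carries one internal message $u_g$ and sends one message $w_{g\to g'}$ to each neighbor. The updates are
$$u_g\leftarrow f_\theta(b_g+2u_g),\qquad w_{g\to g'}\leftarrow f_\omega(b_g+3u_g-w_{g'\to g}),\qquad b_g=h_g+\sum_{g'}w_{g'\to g}.$$

*One clique.* We have $f_\theta'(x)=\theta/(1+(1-\theta^2)\sinh^2x)$. So $G(x)=x-2f_\theta(x)$ decreases on an interval $[-x_0,x_0]$ and increases outside it. Let $b_0=G(-x_0)$, and let $x_1>x_0$ be the other solution of $G(x)=b_0$.

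For a constant input $b$, the internal message increases to $U(b)=f_\theta(\chi(b))$, where $\chi(b)$ is the least solution of $G(x)=b$. As $b$ crosses $b_0$, the increasing function $U$ jumps from its left limit $u_-=f_\theta(-x_0)$ to its right limit $u_+=f_\theta(x_1)$.

Put $\mu_\pm=\tanh(b_0+3u_\pm)$ and $\Gamma=\mu_+-\mu_-$. Then $\mu_-<0<\mu_+$. Choose $h_g$, with $e^{2h_g}$ rational, within $\omega\Gamma/20$ of
$$b_0-\omega\left(\deg(g)\,\mu_-+(k_g-\tfrac12)\Gamma\right).$$
Only finitely many potentials occur, so the construction uses logarithmic space.

*The network.* At all times $b_g=b_0+O(\omega)$. So the update of an outgoing message gives $\omega\tanh(b_0+3u_g)+O(\omega^2)$. By comparison with constant inputs, $u_g\le u_++o(1)$ always, and $u_g\ge u_--o(1)$ after a bounded number of rounds. Here $o(1)$ refers to $\omega\to0$, and "bounded" means independent of the network. For small $\omega$ we conclude:

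1. Every message $w$ is always at most $\omega(\mu_++\Gamma/30)$. After a bounded number of rounds it is at least $\omega(\mu_--\Gamma/30)$.
2. If $u_g\le u_-$, the next messages from $g$ are at most $\omega(\mu_-+\Gamma/30)$. The initial messages also obey this bound.
3. If $u_g\ge u_+$, the next messages from $g$ are at least $\omega(\mu_+-\Gamma/30)$.

A vertex $g\notin S$ has at most $k_g-1$ neighbors in $S$. Since $\frac12-\frac6{30}-\frac1{20}=\frac14$, induction on time shows that all such vertices always satisfy
$$b_g\le b_0-\omega\Gamma/4,\qquad u_g\le U(b_0-\omega\Gamma/4)\le u_-.$$

Now take the vertices of $S$ in their order of activation, after the initial rounds in item 1. Once $k_g$ neighbors of $g$ send messages as in item 3, we have $b_g\ge b_0+\omega\Gamma/4$. A bounded number of rounds later, $u_g\ge u_+$.

Thus after $O(m)$ rounds the magnetization is $\mu_++o(1)$ on $S$ and $\mu_-+o(1)$ off $S$, and it remains so. With Lemma 7.1 this proves P-hardness. Simulating these rounds shows that the problem is in P.

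*Convergence rate.* From then on, the internal argument $b_g+2u_g$ is at least $x_1$ on $S$. Off $S$ it is at most $\chi(b_0-\omega\Gamma/4)\le-x_0-c\sqrt\omega$, because $G'(-x_0)=0$. On both ranges $f'_\theta\le\frac12-c'\sqrt\omega$, where $c'>0$ does not depend on $\omega$.

Use the max-norm that measures internal messages in units of $1$ and matching messages in units of $4\omega$. On the convex region just described, the update has Lipschitz constant at most
$$\max\left\{(\tfrac12-c'\sqrt\omega)(2+24\omega),\ \tfrac14(3+20\omega)\right\},$$
which is below one for small $\omega$. Hence $\tau_\epsilon=O(m+\log(1/\epsilon))$. ■

## 8. Conclusion

Up to and including $\rho=1$, the propagation distance $\tau_\epsilon$ limits message schedules but does not limit the computation of their fixed point. That fixed point reduces to polylogarithmically many linear systems, on every graph and for all evidence. For any larger bound on $\rho$, no algorithm with polynomial work predicts the output of BP in depth polylogarithmic in $m$ and $\tau_\epsilon$, unless $\mathrm P=\mathrm{NC}$.

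These results concern the BP fixed point, which may differ from the true marginals. The constants depend on $q$, $d$ and $D$, and we make no claim about practical running times. We obtained nearly linear work and polylogarithmic depth simultaneously only for binary pairwise models. By Sec. 6.2, a parallel version of (S2) would give both for all the factor graphs considered here.
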